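# Decay Rates of Epidemics over Slowly Reconnecting Networks: A Double-Logarithmic Law for Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an epidemic dies out in the adaptive susceptible-infected-susceptible (ASIS) model when cut edges are slow to return. The recovery rate $\delta$ and the cutting rate $\phi$ are fixed, the reconnecting rate $\psi$ tends to zero, and the infection rate $\beta$ is arbitrary. For the path with $n$ nodes and $\phi\ge\delta$, we prove that the exponential decay rate equals $\max\{\delta-\psi\log_4\ln\nu,\,0\}+o(1)$, uniformly in $n$ and $\beta$, where $\nu=\max\{e,\min(n,\beta)\}$. The lower bound holds for every $\phi$ if $\delta$ is replaced by $\min(\delta,\phi)$. Hence, on the infinite path, finite outbreaks die out for all infection rates up to a double exponential in $1/\psi$, whereas the range covered by the known spectral condition stays bounded. We also show that every finite connected network containing a path with $n$ nodes has decay rate at most $2\psi$ once $\ln\ln\nu$ exceeds a constant multiple of $\psi^{-1}\ln(1/\psi)$.

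## I. Introduction

People suspend contacts in response to infection, so an epidemic changes the network that carries it. Gross et al. [1] showed that this feedback can alter the qualitative behavior of a spreading process. In the ASIS model of Guo et al. [2], infected nodes cut their edges at rate $\phi$, and cut edges return at rate $\psi$. Ogura and Preciado [3] analyzed this model over arbitrary networks. For homogeneous rates, they proved exponentially fast extinction when

$$\frac{\beta}{\delta}<\frac{1}{\rho}\Big(1+\frac{\phi}{\delta+\psi}\Big), \tag{1}$$

where $\rho$ is the spectral radius of the contact graph. They then tuned the infection, recovery, and cutting rates to reach a prescribed decay rate.

The right-hand side of (1) stays bounded as $\psi\to0$. Within this condition, a more infectious disease must be met by proportionally faster cutting or recovery, however long the edges stay cut. This raises the question of how much a long disconnection really achieves.

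Rigorous results for related models do not answer it. When edges return as soon as the infected node recovers, the critical infection rates on the line are linear in the avoidance rate [4]; see [5] for higher dimensions and [6] for adaptive rewiring of random graphs. The closest results are those of Linker and Remenik [7], whose edges switch independently of the infection. They show that the threshold on the line diverges as the switching slows down, and that it is infinite when edges are rarely present. Van den Berg, Grimmett, and Schinazi [8] prove extinction for subcritical spatial epidemics with slow regrowth of nodes. These slow-dynamics results do not identify a decay rate. Moreover, the ASIS network is fully connected wherever the disease has long been absent, so every obstacle must be created by the epidemic itself.

In this paper, we determine the decay rate over paths for small $\psi$ and $\phi\ge\delta$. It falls below $\delta$ by only $\psi\log_4\ln\min(n,\beta)$, up to a vanishing error. As a consequence of the lower bound, which holds in modified form for every $\phi$, the threshold on the infinite path is at least doubly exponential in $1/\psi$. We then show that no network containing a long path can sustain a fixed decay rate much further: the possible improvement is at most a logarithmic factor in the top exponent.

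## II. ASIS Model and Decay Rate

In this section, we describe the model and state the problem. Each node of a connected graph $\mathcal G$ is healthy or infected, and each edge is present or absent. The process is driven by independent Poisson processes of *marks*:

- Each node has recovery marks, at rate $\delta$, which make it healthy.
- Each ordered pair $(u,v)$ of neighbors has infection marks, at rate $\beta$. At such a mark, $u$ infects $v$ if $u$ is infected, $v$ is healthy, and their edge is present.
- Each ordered pair $(u,v)$ of neighbors has cutting marks, at rate $\phi$, which remove the edge if $u$ is infected.
- Each edge has reconnecting marks, at rate $\psi$, which make it present.

This is the homogeneous model of [3]. Let $p_i(t)$ be the probability that node $i$ is infected at time $t$. When $\mathcal G$ is finite, the states with at least one infected node communicate. By Perron–Frobenius theory, the *decay rate*

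$$\Lambda(\mathcal G)=-\lim_{t\to\infty}\frac1t\ln\sum_i p_i(t)$$

exists and is the same for all such initial states. It is also the decay rate of the survival probability.

**Problem 1.** Fix $\delta$ and $\phi$. For small $\psi$, determine how $\Lambda$ depends on the infection rate and on the size of the network.

Throughout, $\delta,\phi>0$ are fixed, and we write

$$\gamma=\min(\delta,\phi),\quad \kappa=\frac{\phi}{\phi+\delta},\quad \nu=\max\{e,\min(n,\beta)\},\quad \alpha=\psi\log_4\ln\nu .$$

Asymptotic notation refers to $\psi\to0$ and is uniform in $\beta$, the network, and the initial state. The constants $c,C>0$ do not depend on any of these. Initial states have finitely many infected nodes and arbitrary edge states.

## III. Decay Rates over Paths

In this section, we solve Problem 1 for the path $\mathcal P_n$ with $n$ nodes. We identify it with an interval of integers and let $\mathcal P_\infty=\mathbb Z$.

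**Theorem 2.** For every $\epsilon>0$ there is $\psi_0=\psi_0(\delta,\phi,\epsilon)>0$ such that the following hold over $\mathcal P_n$ for all $0<\psi<\psi_0$, $\beta>0$, and $n\le\infty$.

(a) If $\lambda=\gamma-\alpha-\epsilon$ is positive, then
$$\sum_ip_i(t)\le C_0\,e^{-\lambda t}\sum_ip_i(0)\qquad(t\ge0),$$
where $C_0$ depends on the rates but not on $n$ or the initial state.

(b) If $\phi\ge\delta$ and $n<\infty$, then
$$\big|\Lambda(\mathcal P_n)-\max\{\delta-\psi\log_4\ln\nu,\,0\}\big|\le\epsilon .$$

Applying (a) with $\epsilon/2$ gives the following.

**Corollary 3.** Let $0<\epsilon<\gamma$ and let $\psi$ be small enough. Then every finite outbreak on $\mathbb Z$ dies out exponentially fast whenever
$$\beta\le\exp\big(4^{(\gamma-\epsilon)/\psi}\big).$$

For comparison, (1) requires $\beta<(\delta+\phi)/2$ on $\mathbb Z$. In terms of design, suppose that $\phi\ge\delta$, that $\psi$ is small, and that $\nu$ is large. Part (b) shows that the mean disconnection time $1/\psi$ needed for a decay rate $\bar\lambda\in(0,\delta)$ is asymptotically $(\log_4\ln\nu)/(\delta-\bar\lambda)$.

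The formula has an informal explanation. As in one-dimensional forest fires [9], a region left alone for time $t$ contains restored stretches of length about $e^{\psi t}$. A late survivor can reinfect such a stretch at once, which multiplies the chance of further survival by its length. Repeating this at the midpoint of every dyadic time interval lowers the decay rate by $\psi/2$ per time scale. There are about $\log_2\ln\nu$ scales, since one sweep covers at most about $\nu$ nodes.

We now prove (a). Part (b) is proved in Appendix B.

Following the infectors of an infected node backward in time gives a nearest-neighbor trajectory, which we call its *lineage*. A lineage enters a node only at a moment when that node turns from healthy to infected. For a node $o$ infected at time $0$, let $D_t$ be the set of its *descendants*, that is, the nodes infected at time $t$ whose lineage starts at $o$. The set $\bigcup_{s\le t}D_s$ is an interval $[L_t,R_t]$, called the *range*.

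A lineage *crosses* a finite set $W$ if it goes from the left of $\min W$ to $\max W$, or from the right of $\max W$ to $\min W$. The first lemma says that recently infected nodes form a barrier.

**Lemma 4.** Let $s$ be a finite stopping time, let $W$ be a set of $k$ nodes determined at time $s$, and let $t>0$. There is an event $B(W,s,t)$, of conditional probability at most $2\exp(-\kappa ke^{-\psi t})$, outside which the following holds for every $s'\in[s,s+t]$. If each node of $W$ is infected at some time in $[s,s']$, then no lineage crosses $W$ during $[s',s+t]$.

*Proof.* Generate marks on all of $\mathbb Z$; those off the path have no effect. For $v\in W$, let $\tau_v$ be the first time from $s$ on at which $v$ is infected, capped at $s+t$. Say that $v$ *blocks* if both of the following hold:

- after $\tau_v$, a cutting mark of $(v,v-1)$ precedes the first recovery mark of $v$;
- the edge $\{v-1,v\}$ has no reconnecting mark in $(\tau_v,\tau_v+t]$.

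This has probability $\kappa e^{-\psi t}$. Different nodes use different Poisson processes, so the conditional probabilities of these events are bounded finite-variation martingales without common jumps. Their products are therefore martingales, and the events are conditionally independent.

If $v$ blocks and is infected at $\tau_v$, it stays infected until the edge is absent, and the edge then stays absent until $s+t$. So $v-1$ does not infect $v$ during $(\tau_v,s+t]$. One blocking node thus prevents crossings from the left, and the other direction is symmetric. ∎

The next estimate is proved in Appendix A. Its point is that it does not depend on $\beta$.

**Lemma 5.** Let $H=\lceil\psi^{-1}\ln(1/\psi)\rceil$. Uniformly over nodes $y$ and integers $d\ge0$, each of the events $\{y\in D_H\}$, $\{R_H-d\in D_H\}$, and $\{L_H+d\in D_H\}$ has probability at most $e^{-\gamma H+o(H)}$.

The base $4$ comes from the following inequality. The recursion in its proof is the one familiar from counting edges in subsets of the hypercube [10].

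**Lemma 6.** If real numbers $u_1,\dots,u_m$ satisfy $\min(u_i,u_j)\le|i-j|$ for all $i\ne j$, then
$$\sum_iu_i\le\max_iu_i+m+m\log_4m .$$

*Proof.* Let $g(r)=r\log_4r$. The binary entropy of $x$, in bits, is at least $2\min(x,1-x)$. Hence
$$g(a)+g(b)+\min(a,b)\le g(a+b).$$

Suppose that all terms strictly between positions $i<j$ are at most $\min(u_i,u_j)$. We claim that their sum is at most $g(j-i)$. Indeed, the largest of them, say $u_l$, is at most $\min(l-i,j-l)$, and we apply induction to $(i,l)$ and $(l,j)$.

Now let $i_0$ maximize $u_i$, and let $i_r$ maximize it over $(i_{r-1},m]$. Then $u_{i_r}\le i_r-i_{r-1}$. By the claim, the terms in $(i_{r-1},i_r]$ sum to at most $(i_r-i_{r-1})(1+\log_4m)$. Add these bounds, and do the same to the left of $i_0$. ∎

**Proposition 7.** Uniformly over integers $1\le m\le4^{2\gamma/\psi}$, with $T=mH$,
$$E|D_T|\le\nu^2\exp\{-(\gamma-\psi\log_4m)T+o(T)\}. \tag{2}$$

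*Proof.* Let $N=\lceil\nu T^2\rceil$. Each of $R_T-o$ and $o-L_T$ is at most $n$ and is dominated by a Poisson variable of mean $\beta T$. The event that one of them exceeds $N$ therefore contributes at most $2e^{-N/2}$ to $E|D_T|$, and we discard it. If $\ln\nu>\gamma T$, then (2) follows from $|D_T|\le2N+1$. So we may assume that $\ln N=O(T)$. Note also that $\ln T=O(1/\psi)=o(H)$.

For $1\le i<j\le m$, let $k_{ij}=\lceil T^2e^{\psi H(j-i+1)}\rceil$. We also discard the events $B(W,(i-1)H,(j-i+1)H)$, for all intervals $W\subset[o-N,o+N]$ with $k_{ij}$ nodes. Together they contribute at most $2(2N+1)^2m^2e^{-\kappa T^2}\le e^{-\gamma T}$.

Consider a lineage from $o$, and let $z_i$ be its position at time $iH$. Let $[l_i,r_i]$ be the range of the descendants of $z_{i-1}$ during $[(i-1)H,iH]$, and put
$$d_i=\min\{z_i-l_i,\ r_i-z_i,\ |z_i-z_{i-1}|\}.$$
If $d_i\ge k_{ij}$, then the $k_{ij}$ nodes on each side of $z_i$ were all infected during step $i$. By Lemma 4, the lineage stays at distance less than $k_{ij}$ from $z_i$ until time $jH$, so $d_j<2k_{ij}$. In every case,
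$$\min(1+d_i,1+d_j)\le4T^2e^{\psi H(j-i+1)} .$$

We apply Lemma 6 to $u_i=[\ln(1+d_i)-\ln(4T^2e^{\psi H})]/(\psi H)$. Since $d_i\le2N$, we obtain
$$\prod_i(1+d_i)\le K,\qquad K=\nu\exp\{\psi T\log_4m+o(T)\}.$$
The number of such sequences $(d_i)$ is at most
$$K\Big(\sum_{d=0}^{2N}\frac1{1+d}\Big)^m=Ke^{o(T)}.$$

Fix one sequence. At step $i$, the position $z_i$ is one of $l_i+d_i$, $r_i-d_i$, and $z_{i-1}\pm d_i$. By Lemma 5 and the Markov property, the expected number of lineages with this sequence is at most $(4e^{-\gamma H+o(H)})^m$. Summing over the sequences proves (2). ∎

*Proof of Theorem 2(a).* Take $m=\lceil\ln\nu\rceil$. Then $\psi\log_4m\le\alpha+\psi/2<2\gamma$ and $\nu^2\le e^{2m}=e^{o(T)}$. So (2) gives $E|D_T|\le e^{-\lambda T}$ from every state. By the Markov property,
$$E|D_t|\le(1+2\beta T)\,e^{-\lambda T\lfloor t/T\rfloor}.$$
Now sum over the initially infected nodes, noting that $T$ is bounded independently of $n$. ∎

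## IV. Limits of Slow Reconnection in Arbitrary Networks

In this section, we show that other topologies cannot do much better than paths. This does not follow by passing to a subgraph, because additional infections also cut edges.

**Theorem 8.** There are $C,\psi_0>0$, depending only on $\delta$ and $\phi$, with the following property. Let $0<\psi<\psi_0$, and let $\mathcal G$ be a finite connected graph containing a path with $n$ nodes, not necessarily induced. If
$$\ln\ln\nu\ge C\psi^{-1}\ln(1/\psi),$$
then $\Lambda(\mathcal G)\le2\psi$.

In particular, the condition on $n$ is met by every sufficiently large connected network with a given maximum degree.

The proof keeps the infection alive by a change of measure, and lowers the cost of doing so by averaging over locations. It is a second-moment argument in the spirit of the random-path method in percolation [11].

Rescale time so that $\delta=1$, which affects only the constants, and let $A=\lceil1/\psi\rceil$. A *segment* is a set of consecutive nodes of the given path, together with the path edges between them.

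An $(L,T,\Gamma,\varepsilon)$-*plan* assigns a martingale $(Z_t)_{t\le T}$ to each segment $J$ with $L$ nodes and each initial state of $\mathcal G$ with an infected node in $J$. We require that:

1. $Z$ is bounded, nonnegative, and of finite variation, starts at $1$, and jumps only at recovery marks in $J$;
2. $E[Z_T^2]\le e^{\Gamma T}$;
3. under the measure $Q$ with density $Z_T$, the segment $J$ contains an infected node throughout $[0,T]$ with probability at least $1-\varepsilon$.

The basic example is to *protect* a predictably chosen node $v_t$, by taking
$$Z_t=e^t\,\mathbf 1\{\text{there is no }s\le t\text{ at which }v_s\text{ has a recovery mark}\}.$$
Under $Q$, the recovery marks of the protected node are suppressed, and all other marks keep their rates. Protecting one fixed infected node gives a $(1,A^2,1,0)$-plan. Appendix C shows how to improve a plan.

**Lemma 9.** Let $\psi$ be small. Suppose there is an $(L,T,\Gamma,\varepsilon)$-plan with $T\ge A^2$, $L\le e^T$, and $\psi\le\Gamma\le1$. If $\min(n,\beta)\ge\exp(A^3T)$, then there is an $(L',T',\Gamma',\varepsilon')$-plan with
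$$T\le T'\le A^3T,\quad L'\le e^{T'},\quad\Gamma'=\Gamma-\frac1{100A},\quad\varepsilon'=A^6(\varepsilon+e^{-T}).$$

*Proof of Theorem 8.* Start from the basic plan and apply Lemma 9 until $\Gamma<\psi$. This takes at most $100A$ steps. Throughout, $\ln T=O(A\ln A)$, so the hypothesis on $\nu$ permits every step if $C$ is large. The final error is at most $(2A^6)^{100A}e^{-A^2}\le1/2$.

Let $J$ be a segment for the final plan. By the Cauchy–Schwarz inequality, from every state with an infected node in $J$, the original process has an infected node in $J$ at time $T$ with probability at least $\frac14e^{-\psi T}$. Iterating gives $\Lambda\le\psi+(\ln4)/A^2\le2\psi$. ∎

## V. Conclusion

We have determined the decay rate of the ASIS model over paths in the limit of slow reconnection, when $\phi\ge\delta$. In this regime, the disconnection time needed for a prescribed decay rate grows only like the double logarithm of the infection rate. We have also shown that, for sustaining a fixed decay rate with small $\psi$, paths are optimal among networks containing a long path, up to a logarithmic factor in the top exponent.

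Three limitations remain. For $\phi<\delta$ we have not determined the sharp constant. Our upper bounds make the decay rate small but do not prove survival on infinite networks, so Corollary 3 is only a lower bound on the threshold. Finally, the results are asymptotic, and we have not computed $\psi_0$.

## Appendix A: Proof of Lemma 5

Define
$$\pi(t)=\sup\Pr(y\text{ is infected at time }t),\qquad f(t,h)=\sup\Pr(R_h>R_t),$$
$$q(h)=\sup\Pr(R_h-d\in D_h).$$
The suprema run over paths, $\beta$, initial states, and $o,y,d$. Call an integer scale $h=h(\psi)\to\infty$ *admissible* if
$$\max\{\pi(t),f(t,h)\}\le e^{-\gamma t+o(h)}\quad\text{uniformly in }0\le t\le h .$$

**Step 1: if $h$ is admissible, then $q(h)\le e^{-\gamma h+o(h)}$.**

Let $j\ge0$ be the least integer with $R_{j+1}=R_h$. Then either $j=0$ or $R_{j+1}>R_j$. If $R_h-d\in D_h$, then the node $R_{j+1}-d$, which is known at time $j+1$, is infected at time $h$. Summing over $j$ and using the Markov property gives
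$$q(h)\le\pi(h-1)+\sum_{j=1}^{h-1}f(j,h)\,\pi(h-j-1)\le e^{-\gamma h+o(h)} .$$

**Step 2: the scale $h=\lceil\sqrt{\ln(1/\psi)}\rceil$ is admissible.**

While descendants exist, the rightmost one has a cutting mark on its right edge at rate $\phi$. After such a mark, $R$ cannot grow until that edge reconnects. Hence $f(t,h)\le e^{-\phi t}+\psi h$.

To bound $\pi$, let $\mathcal C$ be the current component of $y$ in the graph of present edges. It has at most two boundary edges. So, outside an event of probability $2\psi t$, it only shrinks during $[0,t]$. If $y$ is infected at time $t$, then $\mathcal C$ contains an infected node throughout this period.

While $\mathcal C$ contains an infected node, we watch one Poisson process:

- if $\mathcal C=\{y\}$, the recovery marks of $y$;
- if $y$ is infected and $\mathcal C\ne\{y\}$, the cutting marks of $y$ on one of its present edges;
- otherwise, the cutting marks of a nearest infected node of $\mathcal C$ on its edge toward $y$.

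Watched marks arrive at rate at least $\gamma$, and a watched recovery ends the infection in $\mathcal C$.

Let $a\ge1$ be an integer, and suppose that $2a+1$ watched cuts fall to the left of $y$. They remove edges $\{y-d,y-d+1\}$ with strictly decreasing $d$, so the first $a+1$ have $d\ge a+1$. At each of these cuts, the nodes $y-d+1,\dots,y$ are healthy. Between two consecutive ones, the infection must therefore pass from $y$ through $y-1,\dots,y-a$, and all these nodes must recover again.

These $a$ nodes thus recover at least $a^2$ times in total before any of them cuts its right edge. Each successive event of these two kinds is a cut with probability $\kappa$, so this has probability at most $(1-\kappa)^{a^2}$. The right side is symmetric. Taking $a=\lceil t^{2/3}\rceil$, we get
$$\pi(t)\le2\psi t+2(1-\kappa)^{a^2}+\Pr(\mathrm{Poisson}(\gamma t)\le4a)\le2\psi t+Ce^{-\gamma t+t^{3/4}} .$$
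Since $2\psi h\le e^{-\gamma h}$, the scale is admissible.

**Step 3: if $h$ is admissible, $h=o(h')$, and $\ln h'+\psi h'=o(h)$, then $h'$ is admissible.**

Let $k=\lceil h'^2e^{\psi h'}\rceil=e^{o(h)}$. Fix $y\in[o,\infty]$ and put $Y_s=\min(R_s,y)$. We first bound the probability of the event

> $\mathcal E_t$: some lineage $w$ from $o$ satisfies $w(t')=Y_{t'}$ at some time $t'\in[t,h']$.

We discard the events $B(W,s,h')$ for the following pairs, whenever $W$ lies in the path:

1. $s=0$ and $W=(y,y+k]$;
2. $s\le h'$ is a multiple of $h$, and $W=[Y_s-2k,Y_s]$;
3. $s\le h'$ is the time of a recovery mark at a node $v\in[Y_s-2k,Y_s]$, and $W$ is $[v-k,v)$ or $(v,v+k]$.

The expected number of pairs is $O(kh')$, independently of $\beta$. The discarded probability is thus $O(kh'e^{-\kappa h'^2})\le e^{-\gamma h'}$.

We claim that the lineage in $\mathcal E_t$ now satisfies $|w(u)-Y_u|\le2k$ at all multiples $u\le t$ of $h$.

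If $w(u)>Y_u+k$, then $Y_u=y$. The lineage has passed through $(y,y+k]$ and later crosses it to return to $y$. This is excluded by item 1.

If $w(u)<Y_u-2k$, then $V=[Y_u-2k,Y_u]$ lies in the range at time $u$, and the lineage later crosses $V$. If no descendant in $V$ has recovered by time $u$, then all of $V$ is infected at time $u$, and item 2 excludes the crossing.

Otherwise, let the first such recovery occur at node $v$ and time $s$. Then $Y_s-2k\le Y_u-2k\le v\le Y_s$. One of the two blocks in item 3 lies in $V$. Each of its nodes either is a descendant at time $s$ or becomes one by time $u$. So item 3 excludes the crossing, and the claim follows.

Now condition on the past at time $(j-1)h$. There are at most $4k+1$ descendants within distance $2k$ of $Y_{(j-1)h}$. One of them must have a descendant within distance $2k$ of $Y_{jh}$ at time $jh$. That descendant is within $2k$ either of $y$ or of the right end of its ancestor's range in this step. By Step 1, the conditional probability is at most
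$$(4k+1)^2\big(\pi(h)+q(h)\big)=e^{-\gamma h+o(h)} .$$
Multiplying over $\lfloor t/h\rfloor$ steps gives $\Pr(\mathcal E_t)\le e^{-\gamma t+o(h')}$.

The case $y=\infty$ bounds $f(t,h')$. The case of finite $y$, together with its mirror image, bounds $\Pr(y\in D_t)$.

To bound $\pi(t)$, apply Lemma 4 at time $0$ to the $k$ infected nodes nearest to $y$ on each side, if there are that many. Except with probability $4e^{-\kappa h'^2}$, a lineage ending at $y$ starts at one of these nodes or at $y$. Summing over these $2k+1$ origins completes the step.

Finally, apply Step 3 twice, passing from $\lceil\sqrt{\ln(1/\psi)}\rceil$ to $\lceil\ln^2(1/\psi)\rceil$ and then to $H$. Step 1 and reflection give Lemma 5. ∎

## Appendix B: Proof of Theorem 2(b)

Here $\gamma=\delta$, and the lower bound follows from (a) and $\Lambda\ge0$. It suffices to prove the upper bound with $3\epsilon$ in place of $\epsilon$.

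Let $K$ be the largest integer with $\psi K/2\le\min(\alpha,\delta)-\epsilon$. If $K<0$, the trivial bound $\Lambda\le\delta$ is enough. Otherwise, fix an integer $b\ge\max(20,12\delta/\epsilon)$ and set
$$S_k=2^kH,\quad\theta_k=e^{\psi S_k},\quad\ell_k=\lceil\theta_k^{\,b-2}\rceil,\quad T_0=bH,\quad T_{k+1}=2T_k+2 .$$
Then $\theta_k\ge1/\psi$ and $bS_k\le T_k\le(b+o(1))S_k$. Since $2^K\le4^{-\epsilon/\psi}\ln\nu$, we have $\min(n,\beta)\ge\ell_{K+1}^3$.

We use two estimates for $k\le K$. First, Proposition 7 with $m=2^k$ shows that, on any path with at most $\ell_{k+1}$ nodes and from any state,
$$\Pr(\text{some node is infected at time }S_k)\le e^{-\epsilon S_k/2}. \tag{B1}$$
This is smaller than any fixed power of $1/\theta_k$. Second,
$$\ell_k\,e^{-\psi(T_k-S_k-3)}=o(1),\qquad\ell_{k+1}\,e^{-\psi(T_{k+1}-S_k-1)}=o(1). \tag{B2}$$
These bounds ensure that the groups of edges below all receive reconnecting marks with probability $1-o(1)$.

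Call a path *full* if all its nodes are infected and all its edges are present. Call it *primed* if exactly one node is infected, this node is not an end node, its two edges are absent, and all other edges are present.

Consider a path with $\ell_k$ nodes that starts full and evolves on its own. Let $g_k$ be the probability of the event $\mathcal R_k$ that:

- its end nodes have no recovery mark in $[0,1]$;
- its end nodes are healthy throughout $[S_k+1,T_k]$;
- it is primed at time $T_k$.

**The first scale.** Require that the end nodes have no recovery mark in $[0,1]$. Require also that a fixed interior node cuts both its edges by time $1$, and that neither does it recover nor do these edges reconnect by time $T_0$. By (B1), the other nodes are healthy at time $S_0+1$ with conditional probability $1-o(1)$. By (B2), the other edges then all reconnect with probability $1-o(1)$. Hence
$$g_0\ge c\,e^{-(\delta+2\psi)T_0}. \tag{B3}$$

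**Embedding.** Let $U$ be a full path with at most $\ell_{k+1}$ nodes. Let $J\subset U$ be an interval of $\ell_k$ nodes that avoids the ends of $U$. Let $\mathcal I_k(J,U)$ be the event that:

1. the marks inside $J$ produce $\mathcal R_k$;
2. each of the two edges leaving $J$ has a cutting mark from its endpoint in $J$ during $[0,1]$, and no reconnecting mark in $[0,S_k+1]$;
3. the end nodes of $U$ have no recovery mark in $[0,1]$;
4. $U\setminus J$ is healthy at time $S_k+1$.

On this event, $J$ evolves as it would on its own until time $T_k$. Indeed, its end nodes are infected throughout $[0,1]$, it is disconnected during $[1,S_k+1]$, and afterwards its end nodes and the outside are healthy. In particular, only edges inside $J$ can be cut during $[S_k+1,T_k]$.

Given conditions 1–3, condition 4 fails with probability at most $2e^{-\epsilon S_k/2}$, by (B1). So $\Pr(\mathcal I_k(J,U))\ge c\,\theta_k^{-2}g_k$. For the same reason, an additional requirement of conditional probability $x\ge\theta_k^{-2b}$, given conditions 1–3, multiplies this lower bound by at least $x/2$.

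**Restarting.** Let $U'$ be an interval with between $\ell_k+2$ and $3\ell_k$ nodes. Suppose that the only infected node is an end node $z$ of $U'$. Suppose also that the edges at $z$ and the edges leaving $U'$ are absent, while the other edges inside $U'$ are present. We claim that, with probability at least
$$c\,\psi\,\theta_k^{-4}g_k, \tag{B4}$$
the infection stays in $U'$ for $T_k+2$ time units, at the end of which $U'$ is primed and the edges leaving it are present.

To see this, impose the following conditions.

- The edges leaving $U'$ have no reconnecting mark in $[0,S_k+3]$. This has probability at least $c\,\theta_k^{-2}$.
- The edge of $U'$ at $z$ reconnects before time $1$ and before $z$ recovers. This has probability at least $c\psi$.
- The infection then covers $U'$ within one time unit, before any recovery or cutting mark inside $U'$. This has probability $1-O(\ell_k^2/\beta)$, and makes $U'$ full at a stopping time $\sigma\le2$.
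- From time $\sigma$, the event $\mathcal I_k(J',U')$ occurs for a fixed interval $J'$. The node infected at time $\sigma+T_k$ then neither recovers nor regains an edge until time $T_k+2$. This has probability at least $c\,\theta_k^{-2}g_k$.
- Every edge that meets $U'$ and is not inside $J'$ has a reconnecting mark in $(S_k+3,T_k]$. These marks were not used above, so (B2) gives probability $1-o(1)$.

This proves (B4), using only the marks of nodes and edges that meet $U'$.

**Doubling.** Let $k<K$, and let $U=[1,\ell_{k+1}]$ start full. For $3\ell_k<r<\ell_{k+1}$, put $J=(r-3\ell_k,\,r-2\ell_k]$. Require $\mathcal I_k(J,U)$, together with the following:

- during $[0,1]$, node $r$ has no recovery mark and $(r,r+1)$ has a cutting mark;
- the edge $\{r,r+1\}$ has no reconnecting mark in $[0,T_k]$;
- the $2\ell_k$ edges between $J$ and $r$ have reconnecting marks in $(S_k+1,T_k]$.

The total probability is at least $c\,\theta_k^{-2}e^{-\psi T_k}g_k$. At time $T_k$ a single node $z\in J$ is infected, and we apply (B4) to $U'=[z,r]$.

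We also require reconnecting marks in $(S_k+1,T_{k+1}]$ on all edges to the left of $J$ and to the right of $r+1$. These marks have not been used, so (B2) applies. Altogether, $\mathcal R_{k+1}$ occurs.

The events for different $r$ are disjoint, because $r$ is the right end of the component of $z+1$ at time $T_k$. Summing over $r$ gives
$$g_{k+1}\ge c\,\ell_{k+1}\,\psi\,\theta_k^{-6}e^{-\psi T_k}g_k^2\ge\theta_k^{\,b-12}g_k^2 .$$
Together with (B3), this yields
$$-\frac{\ln g_K}{2^KbH}\le\delta-\Big(1-\frac{12}b\Big)\frac{\psi K}2+o(1). \tag{B5}$$

**The decay rate.** Start with the first $3\ell_K$ nodes of $\mathcal P_n$ primed, the other nodes healthy, and the edge between the two parts absent. That edge stays absent until time $t$ with probability $e^{-\psi t}$.

Apply (B4) to the longer of the two intervals running from the infected node to an end of the primed part. With probability at least $c\psi\theta_K^{-4}g_K$, that part is primed again after time $T_K+2$. Iterating and using (B5), we conclude that
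$$\Lambda(\mathcal P_n)\le\psi-\frac{\ln(c\psi\theta_K^{-4}g_K)}{T_K+2}\le\max(\delta-\alpha,0)+3\epsilon .\qquad∎$$

## Appendix C: Proof of Lemma 9

Choose an integer $s$ with $100A\le2^s<200A$. Define the *levels* $w_j=2^{j+3}T$ for $0\le j\le s$. Let $T'=1000Aw_s$, and let $L'$ be the largest multiple of $L$ strictly below $e^{2w_s}$. Divide a segment $J$ with $L'$ nodes into *cells* of $L$ nodes.

**Averaging.** Repeat the given plan $m$ times in one cell, multiplying the martingales. If the cell is healthy at the start of a repetition, use the factor $1$. The resulting martingale $Z$ has error at most $m\varepsilon$, and $Z_{iT}^2e^{-\Gamma iT}$ is a supermartingale in $i$.

Let $\bar Z$ be the average of these martingales over $r$ cells that initially contain infected nodes. Its measure is the average of their measures, so its error is also at most $m\varepsilon$. For every stopping time $\tau\le mT$,
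$$E[\bar Z_\tau^2e^{-\Gamma\tau}]\le e^T,\qquad E[\bar Z_{mT}^2]\le1+e^{\Gamma mT}/r . \tag{C1}$$
The first bound follows from convexity and optional stopping, after rounding $\tau$ up to a multiple of $T$. For the second, martingales of different cells have no common jumps, so their products have mean $1$.

All these densities jump only at recovery marks. Infection, cutting, and reconnecting marks therefore keep their rates under the new measures.

**The new plan.** We multiply the martingales of successive *stages*, starting at level $w_s$. We intend to maintain the following condition:

> $(\ast)$ At the start of a stage at level $w$, at most $e^{8w}$ edges of $J$ are absent.

A stage at level $w\ge w_1$ uses $\bar Z$, averaged over all cells that contain infected nodes at its start. It is *interrupted* as soon as $J$ has at least $e^{2w}$ infected nodes, and the next level is then $2w$. Otherwise it is *completed* after time $9Aw$, and the next level is $w/2$. At level $w_s$, interruption is impossible and $(\ast)$ is automatic.

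A stage at level $w_0$ is called a *sweep*. It starts with fewer than $e^{4w_0}$ infected nodes in $J$. By $(\ast)$, deleting these nodes and the absent edges leaves a healthy connected segment $W$ with at least $e^{w_s}$ nodes.

Choose a side of $W$ on which $J$ has an infected node. At each time, protect the infected node of $J$ on that side that is nearest to $W$. The sweep ends when all of $W$ is infected, and the next level is $w_s$.

We stop the construction at time $T'$. We stop earlier, and declare *failure*, if $J$ becomes healthy, if $(\ast)$ is violated, or if a sweep lasts $10Aw_0$. After stopping, the martingale is constant.

**The error.** Probabilities in this part refer to the new measure.

During a stage at level $w\ge w_1$, edges of $J$ are cut at rate at most $2\phi e^{2w}$. By Markov's inequality, more than $e^{4w}$ cuts occur with probability at most $e^{-w}$. The probability that some initially absent edge has no reconnecting mark within time $9Aw$ is at most $e^{8w-9w}$.

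Outside these two events, an interrupted stage leaves at most $e^{8w}+e^{4w}$ absent edges, and a completed stage leaves at most $e^{4w}$. So $(\ast)$ is preserved.

During a sweep, call a time *open* if a present edge of $J$ joins an infected node to a healthy one. At open times, infections in $J$ occur at rate at least $\beta$. Their total number is at most $L'$ plus the number of recoveries in $J$. Hence the expected open time is at most $L'(1+T')/\beta$.

Since $\beta\ge e^{T'}$, the following hold except with probability $2e^{-T}$:

- the total open time is less than $1$;
- no recovery or cutting mark of $J$ occurs at an open time;
- every initially absent edge has a reconnecting mark within time $9Aw_0$.

On this event, the protected node only moves toward $W$. No edge between it and $W$ is cut before $W$ is reached, since such a cut would occur at an open time. After time $9Aw_0$, every time is therefore open until $W$ is reached.

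Once any node of $W$ is infected, from any neighbor in $\mathcal G$, every time is open until all of $W$ is infected. The sweep thus ends by time $9Aw_0+1$.

There are at most $(s+1)(T'/T+1)\le A^3$ stages, each with at most $A^3$ repetitions of the old plan. The failure probability is at most $A^3(A^3\varepsilon+2e^{-T})\le\varepsilon'$.

**The second moment.** Call a completed stage a *peak* if it follows an interruption or a sweep. A stage at level $w$ that follows an interruption or a sweep starts with at least $e^w$ infected nodes, so $r\ge e^{w-T}$.

Give each sweep the reward $-10Aw_0$. Give every other stage the reward $-2T$, increased by $w$ if it is a peak at level $w$.

Consider a stage with martingale factor $Z$, duration $\tau$, and reward $G$. We claim that
$$E\big[Z^2e^{-\Gamma\tau+G}\mid\text{past}\big]\le1. \tag{C2}$$
For a sweep, this follows from $Z\le e^{10Aw_0}$ and $EZ=1$. For any other stage, (C1) and $\Gamma A\ge1$ bound the left side by
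$$e^{-2T}\big[e^T+e^w(e^{-9w}+e^{T-w})\big]\le1 .$$
By successive conditioning, (C2) also holds for the whole construction, with its total duration $\tau\le T'$ and total reward $G$.

After an initial run of completed stages, the stages form blocks. A block consists of an ascent, a peak at some level $w_j$, and at most $j-1$ completed stages at decreasing levels. The ascent is either a sequence of at most $j-1$ interrupted stages at increasing levels, or one sweep, in which case $j=s$.

A block lasts at most $27Aw_j$. Since $4jT\le w_j/4$ and $10Aw_0\le w_s/10$, its reward is at least $w_j/2$. The initial run and the last unfinished block together last at most $54Aw_s$ and have reward at least $-w_s$. Therefore
$$G\ge\frac{\tau}{54A}-2w_s .$$
Since $\Gamma\ge1/A$, (C2) now shows that the new martingale has second moment at most
$$\exp\Big\{\Big(\Gamma-\frac1{54A}\Big)T'+2w_s\Big\}\le e^{\Gamma'T'} .\qquad∎$$
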